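\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\dmin}{\mathfrak{d}}
\newcommand{\HH}{\mathbf{H}}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{Exact stability tests for neutral-type delay systems: Matching bounds on the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

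\begin{abstract}
The smallest dimension of a necessary and sufficient stability test is studied for linear neutral-type systems with $n$ states, $m$ delays not exceeding $h$, and a contractive difference operator. A test is any system of linear matrix inequalities, with any number of decision variables, whose data are meromorphic in the system coefficients. It must be exact almost everywhere on a ball of coefficients described by a frequency bound $r$. For worst-case delays, the smallest dimension is shown to be $n\min\{mn,1+hr\}$ up to absolute factors. It is asymptotic to $nhr/(2\pi)$ as $hr\to\infty$ with $m\geq hr/\pi$, and it lies between $n^2$ and $n^2+2n$ for one delay and sufficiently large $hr$. The upper bounds that do not involve $hr$ are existence results, and the others are explicit. In particular, stability is equivalent to the positivity of two Hankel matrices of order $n+\lceil n(1+\sqrt{hr})^2/(2\pi)\rceil$, for commensurate or incommensurate delays, and at any distance from the stability boundary.
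\end{abstract}

\end{frontmatter}

\section{Introduction}
A delay-free linear system with $n$ states is stable if and only if one $n\times n$ matrix, the solution of the Lyapunov equation, is positive definite. Functionals with prescribed derivative and the delay Lyapunov matrix \cite{kharitonov} made it possible to seek a similar statement for time-delay systems. For neutral-type systems with one delay, a criterion in terms of a finite matrix was obtained in \cite{gomez}, but the order that guarantees sufficiency may exceed $10^{22}$ for a system with two states.

Much of the subsequent work aims at reducing this dimension. In the retarded case, it relies on piecewise linear approximations \cite{alexandrova2023}, Legendre polynomials \cite{bajodek2023}, discretized functionals \cite{belov} and, most recently, exponential test functions \cite{aleksandrova2026}. Orders at which linear matrix inequalities (LMIs) become necessary have also been estimated \cite{bajodekLMI}. In the neutral case, Portilla, Bajodek and Mondi\'e \cite{portilla} express the test through monomial moments of the delay Lyapunov matrix, and bring the order in the above example down to $26$. These orders come from approximation errors. They depend on bounds for the delay Lyapunov matrix, which is not well defined on the stability boundary.

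The comparison of orders in \cite{portilla} raises the question of where these reductions must stop. Could a better approximation, a different functional, or the use of decision variables give a test of dimension proportional to $n$, as in the delay-free case? We are not aware of a lower bound that excludes this. Lower bounds on the size of LMI representations of convex sets \cite{gouveia} do not apply, since the data of a stability test depend nonlinearly, and often transcendentally, on the system.

Here, we answer this question for all LMI tests whose data are meromorphic in the coefficients. We consider systems with $m$ delays not exceeding $h$ and a contractive difference operator, and we bound the coefficients by a number $r$ that plays the same role as in \cite{portilla}. For worst-case delays, the smallest dimension of an exact test is of order $n\min\{mn,1+hr\}$. Its leading term is $nhr/(2\pi)$ when $hr$ is large and $m\geq hr/\pi$, and it is $n^2$ when $m=1$ and $hr$ exceeds a threshold depending on $n$. The precise statement is Theorem~\ref{th:main}. The upper bounds use no decision variables, so such variables cannot improve these leading terms.

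The lower bounds come from points where many pieces of the stability boundary meet. For scalar inequalities without decision variables, the underlying count is Br\"ocker's fan argument \cite{abr1996,bcr}; see also \cite{grotschel} for polyhedra. We extend it to arbitrary LMIs by averaging solutions over automorphisms of a field of power series. Such fields were applied to other questions on LMIs in \cite{bodirsky}. The explicit upper bounds use the even and odd parts of the characteristic function, as in the work of Pontryagin \cite{pontryagin} and Chebotarev and Meiman \cite{chebotarev}, together with Markov's Hankel criterion for polynomials \cite{gantmacher} and contour moments \cite{delves}. The new ingredient is a bound on the characteristic function at mirrored points, which gives a finite order in advance. The remaining upper bounds are deduced from a theorem of Andradas, Br\"ocker and Ruiz, and are not constructive.

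Section~\ref{sec:prelim} describes the systems and the tests. Section~\ref{sec:main} contains the lower bound principle, the new criteria and the main theorem. The systems that realize the lower bounds are constructed in Section~\ref{sec:corners}, and two examples are discussed in Section~\ref{sec:examples}.

\textbf{Notation:} The imaginary unit is $\ii$, and $\|\cdot\|$ is the Euclidean or the spectral norm. For a matrix function $X$, we set $\|X\|_\infty=\sup_{\Re s\geq0}\|X(s)\|$. For a symmetric matrix $X$, we write $X>0$ and $X\geq0$ for positive definiteness and semidefiniteness, and $\sig X$ for the number of positive eigenvalues minus the number of negative ones. An entire function is called real if it is real on $\R$. A meromorphic function on a connected open subset of $\R^P$ is a quotient of two real analytic functions whose denominator is not identically zero. Zeros are counted with multiplicity.

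\section{Preliminaries}\label{sec:prelim}
\subsection{Neutral-type systems with several delays}
We study the system
\begin{equation}\label{eq:sys}
\frac{\dd}{\dd t}\Big[x(t)-\sum_{j=1}^mD_jx(t-h_j)\Big]=\sum_{j=0}^mA_jx(t-h_j),
\end{equation}
with real $n\times n$ matrices and fixed delays $0=h_0<h_1<\dots<h_m\leq h$, where $m\geq1$. The matrix entries form a vector $c\in\R^P$, $P=(2m+1)n^2$. The roots of the system are the zeros of
\begin{gather*}
p(s)=\det\big(sI-sD(s)-A(s)\big),\\
D(s)=\sum_{j=1}^mD_je^{-sh_j},\qquad A(s)=\sum_{j=0}^mA_je^{-sh_j},
\end{gather*}
and $\alpha(c)$ is the supremum of their real parts. Stability always means exponential stability, which is equivalent to $\alpha(c)<0$ \cite{hale}.

\begin{assumption}\label{as:D}
The difference operator is contractive, that is, $\|D\|_\infty<1$.
\end{assumption}
For one delay, Schur stability of $D_1$ is necessary for stability, and it yields Assumption~\ref{as:D} after a change of basis. For several delays, the assumption is a restriction. Given $r>0$, we introduce the balls
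\begin{equation*}
\Cl_\rho=\big\{c\in\R^P:\ \|D\|_\infty+\|A\|_\infty/r<\rho\big\},\qquad0<\rho\leq1.
\end{equation*}
Under Assumption~\ref{as:D}, $c\in\Cl_1$ means that $r>\|A\|_\infty/(1-\|D\|_\infty)$. For one delay, any $r$ larger than the constant $(\|A_0\|+\|A_1\|)/(1-\|D_1\|)$ of \cite{portilla} is admissible. If $c\in\Cl_1$, $\Re s\geq0$ and $|s|\geq r$, then
\begin{equation}\label{eq:far}
p(s)=s^n\det\big(I-X(s)\big),\qquad\|X(s)\|\leq\|D\|_\infty+\|A\|_\infty/r<1,
\end{equation}
where $X(s)=D(s)+A(s)/s$. Thus, all roots with $\Re s\geq0$ satisfy $|s|<r$.

By the same estimate, the roots in some half-plane $\Re s\geq-\eps$ remain in a bounded set, locally uniformly in $c$. Hence, the system is stable if and only if it has no root with $\Re s\geq0$. Moreover, $\alpha$ is H\"older continuous near any point where it vanishes. Indeed, by the Weierstrass preparation theorem, the rightmost roots are then zeros of monic polynomials with analytic coefficients.

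\subsection{Preliminaries on stability tests}
\begin{definition}\label{def:test}
A \emph{test} on a connected open set $\mathcal O\subset\R^P$ is a feasibility problem
\begin{equation}\label{eq:test}
\exists y:\qquad\mathbf F_0(c,y)=0,\quad\mathbf F_1(c,y)>0,\quad\mathbf F_2(c,y)\geq0,
\end{equation}
where $y$ is a finite real vector, and the vector $\mathbf F_0$ and the symmetric matrices $\mathbf F_1,\mathbf F_2$ are affine in $y$. Their coefficients, called the \emph{data}, are meromorphic functions of $c\in\mathcal O$. Any of $y,\mathbf F_0,\mathbf F_1,\mathbf F_2$ may be absent. The \emph{dimension} of the test is the sum of the orders of $\mathbf F_1$ and $\mathbf F_2$. The test is \emph{exact} if, for almost all $c\in\mathcal O$, it is feasible if and only if system \eqref{eq:sys} is stable.
\end{definition}
Several LMIs or scalar inequalities are treated as diagonal blocks. Decision variables and equations are not counted.

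\begin{remark}\label{rem:tests}
Some regularity of the data is needed, since $-\alpha(c)>0$ would otherwise be a test of dimension one. Definition~\ref{def:test} covers all LMIs with polynomial or rational data. For one delay, the delay Lyapunov matrix is a matrix exponential applied to the solution of a linear system with analytic coefficients \cite{kharitonov}, so its values and moments are meromorphic in $c$. Thus, the conditions of \cite{gomez,portilla} of any fixed order are tests. Allowing an exceptional null set accommodates the Lyapunov condition that they require.
\end{remark}

\begin{definition}
The number $\dmin(n,m,hr)$ is the smallest integer $k$ such that, for all delays $0<h_1<\dots<h_m\leq h$ and every $\rho<1$, there is an exact test of dimension at most $k$ on $\Cl_\rho$.
\end{definition}
A change of time unit shows that this number depends on $h$ and $r$ only through their product. We use two known results.

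\begin{lemma}[{Kronecker, Hermite, Hurwitz; \cite[Chapter XV]{gantmacher}}]\label{lem:hankel}
Let $T(\omega)=\sum_{k\geq0}a_k\omega^{-k-1}$ be a real rational function with at most $L$ poles, counted with multiplicity. The rank of $\{a_{j+k}\}_{j,k=0}^{L-1}$ is the number of poles. Its signature is the Cauchy index of $T$, that is, the number of jumps of $T$ on $\R$ from $-\infty$ to $+\infty$ minus the number of opposite jumps.
\end{lemma}

\begin{lemma}[{\cite[Chapter VIII]{abr1996}, see also \cite{abr1988}}]\label{lem:abr}
On a compact real analytic manifold of dimension $d\geq1$, every set $\{f_1>0,\dots,f_k>0\}$ defined by analytic functions can be written as $\{g_1>0,\dots,g_d>0\}$ with analytic functions $g_j$.
\end{lemma}

\section{Main results}\label{sec:main}
We first show that the local shape of the stability boundary bounds the dimension of every exact test from below. We then construct tests of small dimension, and finally compare the two.

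\subsection{Necessary dimension: arbitrary tests}
\begin{definition}\label{def:corner}
A \emph{corner of order $K$} is an analytic map $\gamma$ from a neighborhood of $0\in\R^K$ to the systems satisfying Assumption~\ref{as:D}, with $\alpha(\gamma(0))=0$, such that for some $\kappa>0$ and all small $\xi$ with nonzero entries:
\begin{enumerate}
\item $\gamma(\xi)$ is stable if and only if $\xi_1,\dots,\xi_K>0$;
\item $|\alpha(\gamma(\xi))|\geq\kappa|\xi_1\cdots\xi_K|$.
\end{enumerate}
The system $\gamma(0)$ is its \emph{vertex}.
\end{definition}

\begin{theorem}\label{th:lower}
A test that is exact on a neighborhood of the vertex of a corner of order $K$ has dimension at least $K$.
\end{theorem}
\begin{proof}
Let $k$ be the dimension of the test. Put $L=P+K$ and $\zeta=(\eta,\xi)\in\R^P\times\R^K$, and substitute $c=\gamma(\xi)+\eta$. This map is a submersion, so the data become quotients of convergent power series in $\zeta$ with nonzero denominators.

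\textit{Step 1: fields of series.} Order $\Q^L$ lexicographically. By a lattice, we mean a finitely generated group $\Gamma$ with $\Z^L\subset\Gamma\subset\Q^L$. Let $\F_\Gamma$ be the field of formal series $g=\sum_{a\in\Gamma}g_a\zeta^a$ with real coefficients and well-ordered support. If $g\neq0$, let $v(g)$ be its least exponent, and define the sign of $g$ as that of $g_{v(g)}$. The union $\F$ of these fields is henselian, with residue field $\R$ and divisible value group. It is therefore real closed \cite[Section 4.3]{engler}. The data belong to $\F_{\Z^L}$.

Each lattice has $2^L$ characters $\chi:\Gamma\to\{\pm1\}$. A character defines the field automorphism $\chi g=\sum\chi(a)g_a\zeta^a$, and $\chi g$ has the sign of $g$ if and only if $\chi(v(g))=1$. For a character $\chi$ of $\Z^L$, let $\mathcal T_\chi$ be problem \eqref{eq:test} with $\chi$ applied to its data. The trivial character gives the original problem $\mathcal T_1$.

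\textit{Step 2: $\mathcal T_\chi$ is feasible over $\F$ if and only if $\chi$ fixes $\xi_1,\dots,\xi_K$.} By quantifier elimination \cite{bcr}, feasibility is determined by the signs of finitely many polynomials in the data, through a rule that is the same over all real closed fields. Write these polynomials as quotients of analytic functions of $c$. Let $\mathcal G$ be the finite set formed by their nonzero numerators and denominators and by the denominators of the data, viewed as series in $\zeta$.

Write $\chi\zeta_j=\chi_j\zeta_j$, and consider the real curve
\begin{equation*}
\zeta_j(t)=\chi_j\,t^{W^{L-j}},\qquad j=1,\dots,L,
\end{equation*}
where $W\geq2$ is an integer. If $W$ exceeds the sum of the entries of $v(g)$, the monomial $\zeta^{v(g)}$ is the only one of lowest order in $g(\zeta(t))$. Hence, for large $W$ and small $t>0$, each $g\in\mathcal G$ takes at $\zeta(t)$ a nonzero value with the sign of $\chi g$. Consequently, $\mathcal T_\chi$ is feasible over $\F$ if and only if the test is feasible at $c(t)=\gamma(\xi(t))+\eta(t)$. Moreover, feasibility is constant near $c(t)$.

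Along the curve, $\|\eta\|=O(t^{W^K})$, whereas $|\xi_1\cdots\xi_K|\geq t^{2W^{K-1}}$. For large $W$ and small $t$, H\"older continuity and Definition~\ref{def:corner} show that $\alpha(c(t))$ is nonzero and has the sign of $\alpha(\gamma(\xi(t)))$. Thus, stability is also constant near $c(t)$, and exactness implies that feasibility and stability agree at $c(t)$. The claim follows. In particular, exactly $2^{L-K}$ of the problems $\mathcal T_\chi$ are feasible, including $\mathcal T_1$.

\textit{Step 3: counting.} Choose a solution $y$ of $\mathcal T_1$ over a field $\F_\Gamma$ for which the index $[\Gamma:\Z^L]$ is smallest. Diagonalize $\mathbf F_1$ and $\mathbf F_2$ at this solution by congruence over $\F_\Gamma$, and let $d_1,\dots,d_k$ be the diagonal entries. The characters of $\Gamma$ with $\chi(v(d_j))=1$ for all $d_j\neq0$ form a group $\mathcal X$ with at least $2^{L-k}$ elements. Applying $\chi\in\mathcal X$ to the equations and to the congruences shows that $\chi y$ solves $\mathcal T_{\chi'}$, where $\chi'$ is the restriction of $\chi$ to $\Z^L$.

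Suppose that a nontrivial $\chi\in\mathcal X$ has trivial restriction. Then $y$ and $\chi y$ both solve $\mathcal T_1$, and so does $(y+\chi y)/2$ by convexity. The exponents of this solution lie in the smaller lattice $\ker\chi$, contrary to the choice of $\Gamma$. Restriction is therefore injective on $\mathcal X$. Step~2 gives $2^{L-k}\leq2^{L-K}$, that is, $k\geq K$.
\end{proof}

\subsection{Sufficient dimension: Hankel matrices of monomial moments}
The following inequality is the source of all explicit orders below.

\begin{lemma}\label{lem:mirror}
Let $c\in\Cl_1$. If $\Re s\geq0$ and $|s|>r$, then
\begin{equation}\label{eq:mirror}
|p(-s)|\leq|p(s)|\exp\Big[n\Big(h+\frac{2r}{|s|^2-r^2}\Big)\Re s\Big].
\end{equation}
If the system is stable, then $|p(-s)|\leq|p(s)|e^{nh\Re s}$ whenever $\Re s\geq0$.
\end{lemma}
\begin{proof}
Let $s_1,\dots,s_\nu$ be the roots with positive real part, and let $b(s)=\prod_j(s-s_j)/(s+\bar s_j)$. Since $p$ is real, its imaginary zeros cancel in $e^{-nhs}b(s)p(-s)/p(s)$. This function is analytic in $\Re s\geq0$, bounded there by \eqref{eq:far}, and of modulus one on the imaginary axis. The Phragm\'en--Lindel\"of principle gives
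\begin{equation*}
|b(s)p(-s)|\leq e^{nh\Re s}|p(s)|,\qquad\Re s\geq0.
\end{equation*}
This settles the case $\nu=0$. For $\nu>0$, it remains to estimate $1/|b(s)|$.

Let $\mathcal Y$ be the space of complex solutions of \eqref{eq:sys} that are sums of vector polynomials multiplied by the functions $e^{s_jt}$. It has dimension $\nu$, and the operator $\partial=\dd/\dd t$ on $\mathcal Y$ has the eigenvalues $s_1,\dots,s_\nu$ \cite{hale}. Equip $\mathcal Y$ with the norm $\|\cdot\|_2$ of $L^2(-\infty,0)$. By causality and Plancherel's theorem, \eqref{eq:sys} implies
\begin{equation*}
\|\dot y\|_2\leq\|D\|_\infty\|\dot y\|_2+\|A\|_\infty\|y\|_2,\qquad y\in\mathcal Y.
\end{equation*}
Hence, $\|\partial\|\leq r$. The operator $G=(\bar s+\partial)(s-\partial)^{-1}$ satisfies $|\det G|=1/|b(s)|$. The identity
\begin{equation*}
\|(\bar s+\partial)y\|_2^2-\|(s-\partial)y\|_2^2=2\,\Re s\,\|y(0)\|^2
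\end{equation*}
shows that $G^*G-I$ is positive semidefinite and of rank at most $n$. Thus, $|\det G|\leq\|G\|^n$. Finally, by von Neumann's inequality,
\begin{equation*}
\|G\|\leq\max_{|\lambda|\leq r}\Big|\frac{\bar s+\lambda}{s-\lambda}\Big|=\frac{|s^2+r^2|+2r\Re s}{|s|^2-r^2}=\sqrt{1+u^2}+u\leq e^u,
\end{equation*}
where $u=2r\Re s/(|s|^2-r^2)$.
\end{proof}

Define
\begin{equation*}
R=r+\sqrt{r/h},\qquad\tau=h+\frac{2r}{R^2-r^2},\qquad f(s)=e^{n\tau s/2}p(s),
\end{equation*}
and $f_\pm(s)=f(s)\pm f(-s)$. These constants satisfy
\begin{equation}\label{eq:tauR}
\tau R=hr+2\sqrt{hr}+\frac{r}{R+r}<(1+\sqrt{hr})^2.
\end{equation}
Lemma~\ref{lem:mirror} gives
\begin{equation}\label{eq:contract}
|f(-s)|\leq e^{-\delta(|s|)\Re s}|f(s)|,\qquad\Re s\geq0,\ |s|>R,
\end{equation}
with a positive continuous function $\delta$. By \eqref{eq:far}, $f$ has a continuous argument on $\{\Re s\geq0,\ |s|\geq r\}$ that vanishes for real $s$. Its value at $\ii\omega$, $\omega\geq r$, is
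\begin{equation*}
\phi(\omega)=\frac n2(\tau\omega+\pi)+\Im\tr\log\big(I-X(\ii\omega)\big),
\end{equation*}
and the last term has modulus less than $n\pi/2$. Differentiating $\log|f(s)/f(-s)|$ with respect to $\Re s$ at $s=\ii\omega$, we obtain from \eqref{eq:contract} that
\begin{equation}\label{eq:phase}
2\phi'(\omega)=2\,\Re\frac{f'(\ii\omega)}{f(\ii\omega)}\geq\delta(\omega)>0,\qquad\omega>R.
\end{equation}
Now set
\begin{equation}\label{eq:N}
N=n+\Big\lceil\frac{n}{2\pi}\big(1+\sqrt{hr}\big)^2\Big\rceil.
\end{equation}
By \eqref{eq:tauR}, $\phi(R)<N\pi$, so there is a unique $\Omega>R$ with $\phi(\Omega)=N\pi$. The test uses the monomial moments
\begin{equation}\label{eq:mu}
\mu_k=\frac1{2\pi\ii}\oint_{|s|=\Omega}(-s^2)^k\,\frac{f_-(s)}{f_+(s)}\,\dd s
\end{equation}
and the Hankel matrices
\begin{equation*}
\HH_0=\{\mu_{j+k}\}_{j,k=0}^{N-1},\qquad\HH_1=\{\mu_{j+k+1}\}_{j,k=0}^{N-1}.
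\end{equation*}

\begin{theorem}\label{th:hankel}
The matrices $\HH_0$ and $\HH_1$ are real analytic on $\Cl_1$. For every $c\in\Cl_1$, system \eqref{eq:sys} is stable if and only if
\begin{equation*}
\HH_0>0,\qquad\HH_1>0.
\end{equation*}
If there are no imaginary roots, the number of roots with positive real part is $N-\frac12(\sig\HH_0+\sig\HH_1)$.
\end{theorem}
\begin{proof}
On the right half of the circle $|s|=\Omega$, the function $f_+/f$ has positive real part by \eqref{eq:contract}. It equals $2$ at the endpoints, where $f$ is real. Along this arc, the argument of $f_+$ therefore increases by the same amount as that of $f$, namely $2N\pi$. Being even, $f_+$ has no zeros on the circle and exactly $2N$ zeros inside it. The radius $\Omega$ is continuous in $c$, so it can be held constant locally without changing \eqref{eq:mu}. This proves analyticity.

The function $T(\omega)=\ii f_-(\ii\omega)/f_+(\ii\omega)$ is odd and meromorphic, and it equals $-\Im f(\ii\omega)/\Re f(\ii\omega)$ for real $\omega$. The sum $T_0$ of its principal parts in $|\omega|<\Omega$ is a real odd rational function with at most $2N$ poles. Substituting $s=\ii\omega$ in \eqref{eq:mu} gives
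\begin{equation}\label{eq:T0}
T_0(\omega)=\sum_{k\geq0}\mu_k\,\omega^{-2k-1}.
\end{equation}
After separating even and odd indices, its Hankel matrix of order $2N$ becomes $\diag(\HH_0,\HH_1)$.

An imaginary root is a common zero of $f_+$ and $f_-$. In that case, the system is not stable and, by Lemma~\ref{lem:hankel}, $\diag(\HH_0,\HH_1)$ is singular. Suppose now that there are no imaginary roots. Since $f(\pm\ii\Omega)$ is real, the argument of $f(\ii\omega)$ increases on $[-\Omega,\Omega]$ by $\pi\mathcal I$, where $\mathcal I$ is the Cauchy index of $T$ on this interval. It is also the Cauchy index of $T_0$, so $\mathcal I=\sig\HH_0+\sig\HH_1$. By the argument principle, the right half-disk contains $N-\mathcal I/2$ roots, and by \eqref{eq:far} there are no others with positive real part. This number is zero if and only if both matrices are positive definite.
\end{proof}

This test has dimension $2N$, which is asymptotic to $nhr/\pi$. To reach the optimal constant, we replace $\HH_1$ by a smaller set of scalar inequalities, in the spirit of the Li\'enard--Chipart criterion \cite{gantmacher}.

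\begin{proposition}\label{pro:half}
There is an explicit exact test on $\Cl_1$, with analytic data and no decision variables, of dimension at most $n\big(\frac{hr}{2\pi}+6\sqrt{hr}+15\big)$.
\end{proposition}
\begin{proof}
Put $J=\lceil n(5+\frac52\sqrt{hr})\rceil$. The number $N+2J$ does not exceed the stated bound. If $N<2J$, Theorem~\ref{th:hankel} suffices. This includes the case $hr<2$, where $N\leq2n$. Assume therefore that $N\geq2J$ and $hr\geq2$, and put $\sigma=\sqrt{6r/\tau}\leq2r$.

Write the zeros of $f_+$ in $|s|<\Omega$ as $\pm\ii\sqrt{t_j}$, $j=1,\dots,N$, and define
\begin{equation*}
x_j=e^{-t_j/\sigma^2},\qquad\prod_{j=1}^N(1-x_j+x_jz)=\sum_{k=0}^Na_kz^k.
\end{equation*}
The power sums $\sum_jx_j^k=\frac1{4\pi\ii}\oint e^{ks^2/\sigma^2}(f_+'/f_+)\,\dd s$ are real analytic in $c$. By Newton's identities, so are the $a_k$. We claim that stability is equivalent to
\begin{equation}\label{eq:half}
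\HH_0>0,\qquad\sum_{j=1}^Nx_j<J,\qquad a_0,\dots,a_{2J-2}>0,
\end{equation}
which is a test of dimension $N+2J$.

By \eqref{eq:T0}, $\sum_k\mu_kt^{-k-1}$ is a rational function with denominator $\prod_j(t-t_j)$. If $\HH_0>0$, Lemma~\ref{lem:hankel} shows that the $t_j$ are real and distinct, and that $\mu_k=\sum_jw_jt_j^k$ with $w_j>0$. In this case, $\HH_1>0$ if and only if all $t_j>0$, that is, all $x_j<1$.

\textit{[Necessity]} For a stable system, $0<x_j<1$, so all $a_k$ are positive. It remains to bound $\sum x_j$. The argument $\phi$ extends to an odd function on $\R$, which is increasing by the last assertion of Lemma~\ref{lem:mirror} and the computation in \eqref{eq:phase}. After ordering, $\phi(\sqrt{t_j})=(j-\frac12)\pi$. The function $f'/f$ is bounded and analytic in $\Re s\geq0$, and Poisson's formula yields
\begin{equation}\label{eq:poisson}
\sigma\frac{f'(\sigma)}{f(\sigma)}=\frac2\pi\int_0^\infty\frac{\sigma^2\phi'(\omega)}{\sigma^2+\omega^2}\,\dd\omega\geq\sum_{j=1}^N\frac{\sigma^2}{\sigma^2+t_j}\geq\sum_{j=1}^Nx_j.
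\end{equation}
For the first inequality, integrate only over the intervals where $(j-1)\pi\leq\phi\leq(j-\frac12)\pi$.

Factor $p=p_1p_2$, where $p_1=\det(I-D)$ and $p_2=\det(sI-(I-D)^{-1}A)$. Since $\|D\|_\infty<1$ and $\|(I-D)^{-1}A\|_\infty<r$, the functions
\begin{equation*}
u_1=\Re\exp\Big(\frac1n\tr\log(I-D)\Big),\qquad u_2=n\log\big(\sqrt2\,|s+r|\big)-\log|p_2|
\end{equation*}
are positive and harmonic in $\Re s>0$. Any such function satisfies Harnack's inequality $t|u'(t)|\leq u(t)$ for $t>0$, so $tu(t)$ is nondecreasing. For $u_1$, this gives $\sigma p_1'(\sigma)/p_1(\sigma)\leq n$. For $u_2$, we have $u_2(2r)\leq n\log(3\sqrt2)\leq3n/2$, hence $u_2(\sigma)\leq3nr/\sigma$ and $\sigma p_2'(\sigma)/p_2(\sigma)\leq n+3nr/\sigma$. By \eqref{eq:poisson} and \eqref{eq:tauR},
\begin{equation*}
\sum_{j=1}^Nx_j\leq n\Big(\frac{\tau\sigma}2+2+\frac{3r}\sigma\Big)=n\big(2+\sqrt{6\tau r}\big)<J.
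\end{equation*}

\textit{[Sufficiency]} Assume \eqref{eq:half}. The $x_j$ are positive, and none equals $1$ because $a_0>0$. Suppose that some $x_j$ exceeds $1$. If $\sum b_kz^k=(1-x+xz)\sum q_kz^k$ with $x>1$, then
\begin{equation*}
-q_k=\frac{b_k-xq_{k-1}}{x-1},\qquad q_{-1}=0.
\end{equation*}
Thus, if $b_0,\dots,b_{2J-2}$ have one strict sign, then $q_0,\dots,q_{2J-2}$ have the opposite sign and increasing moduli. Divide $\sum a_kz^k$ successively by all factors with $x_j>1$. The remaining product is the generating function of a probability distribution whose probabilities increase on $\{0,\dots,2J-2\}$. Its mean is therefore at least $J-1$. However, this mean equals $\sum_{x_j<1}x_j<J-1$, a contradiction.
\end{proof}

When $hr$ is large compared with $mn$, the number of parameters gives a better bound.

\begin{proposition}\label{pro:param}
For every $\rho<1$, there is an exact test of dimension $(2m+1)n^2$ on $\Cl_\rho$. If $m=1$, there is one of dimension $n^2+2n$. Both have analytic data and no decision variables.
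\end{proposition}
\begin{proof}
In the first case, let $d=P$ and let $\mathcal K\subset\R^d$ be the closure of $\Cl_\rho$. In the second, write $p(s)=\sum_{j,k=0}^np_{jk}s^je^{-ksh_1}$, where $p_{n0}=1$. Let $d=n^2+2n$, and let $\mathcal K\subset\R^d$ be the image of that closure under the polynomial map giving the remaining coefficients.

In both cases, $\mathcal K$ is compact. The radius $\Omega$ is determined by $p$ and is continuous on $\mathcal K$. Extend it continuously to a bounded open neighborhood $\mathcal O$ of $\mathcal K$, small enough that $f_+$ has no zeros on $|s|=\Omega$. Formula \eqref{eq:mu} then defines analytic functions on $\mathcal O$.

By the Weierstrass approximation theorem and Sard's theorem, there is a polynomial $\psi$ with regular value $0$ such that $\mathcal K\subset\{\psi>0\}$ and $\{\psi\geq0\}\subset\mathcal O$. The set $\{(u,w)\in\R^d\times\R:w^2=\psi(u)\}$ is a compact analytic manifold of dimension $d$. On it, Lemma~\ref{lem:abr} replaces the positivity of the leading principal minors of $\HH_0(u)$ and $\HH_1(u)$ by $d$ inequalities $g_j(u,w)>0$. By Theorem~\ref{th:hankel}, the inequalities $g_j(u,\sqrt{\psi(u)})>0$ form the required test.
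\end{proof}

\subsection{The smallest dimension}
The next statement combines these results with the corners of Section~\ref{sec:corners}.

\begin{theorem}\label{th:main}
Let $n,m\geq1$ and $h,r>0$.
\begin{enumerate}
\item[(i)] There is an absolute constant $\kappa_0>0$ such that
\begin{equation*}
\kappa_0\,n\min\{mn,1+hr\}\leq\dmin(n,m,hr)\leq5n\min\{mn,1+hr\}.
\end{equation*}
\item[(ii)] If $m\geq hr/\pi$, then
\begin{equation*}
n\Big\lfloor\frac{hr}{2\pi}+\frac12\Big\rfloor\leq\dmin(n,m,hr)\leq n\Big(\frac{hr}{2\pi}+6\sqrt{hr}+15\Big).
\end{equation*}
\item[(iii)] For every $n$, there is a number $\Lambda_n$ such that, if $hr\geq\Lambda_n$, then
\begin{equation*}
n^2\leq\dmin(n,1,hr)\leq n^2+2n.
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{th:hankel}, where $2N\leq5n(1+hr)$, and from Propositions~\ref{pro:half} and~\ref{pro:param}.

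For the lower bounds, it suffices by Theorem~\ref{th:lower} to exhibit corners with vertex in $\Cl_1$. If corners with the same delays are placed in diagonal blocks, their orders add, and the norms of $A$ and $D$ are the maxima over the blocks. Unused delays receive zero matrices. Unused states are filled with the equation $\dot x=-\xi x$, a corner of order one. After time is rescaled so that the largest delay $h_{\max}$ of a construction becomes $h$, its vertex lies in $\Cl_1$ provided that $h_{\max}\|A\|_\infty<hr(1-\|D\|_\infty)$.

Proposition~\ref{pro:single} now gives (iii). Taking $n$ copies of the corner in Proposition~\ref{pro:riesz}, or of $\dot x=-\xi x$, gives
\begin{equation}\label{eq:scalarbound}
\dmin(n,m,hr)\geq n\max\Big\{1,\Big\lfloor\frac{1+\min\{m,hr/\pi\}}2\Big\rfloor\Big\}\geq\frac n{4\pi}\min\{m,1+hr\},
\end{equation}
which contains (ii).

For (i), put $k=\lfloor\min\{n/160,\,hr/(2000m)\}\rfloor$. If $k=0$, then $\min\{mn,1+hr\}\leq2001\min\{m,1+hr\}$, and \eqref{eq:scalarbound} applies. If $k\geq1$, take $\lfloor n/(160k)\rfloor\geq n/(320k)$ copies of the corner in Proposition~\ref{pro:polytope}. The total order is at least $nkm/640$. Since $km\geq\min\{mn,hr\}/4000$ and $hr\geq1$, the bound follows.
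\end{proof}

\begin{corollary}\label{cor:PN}
Let $m=1$ and $h_1=h$. If a test of dimension $n(q+1)$, such as the condition $\mathbf P_q\geq0$ of \cite{portilla} with fixed order $q$, is exact on $\Cl_1$, then $q+1\geq\kappa_0\min\{n,1+hr\}$. If $hr\geq\Lambda_n$, then $q\geq n-1$.
\end{corollary}
\begin{proof}
The corners used in the preceding proof for $m=1$ have delay $h$. Apply Theorem~\ref{th:lower} to them.
\end{proof}

\begin{remark}
The constant $\kappa_0$ supplied by the proof is very small, and we do not estimate $\Lambda_n$. The lower bounds in (i) and (ii) use retarded systems only, whereas the one in (iii) uses the neutral term.
\end{remark}

\section{Construction of corners of high order}\label{sec:corners}
In this section, the time unit is chosen freely. We use the following observation. Suppose that a system has no roots with positive real part, that its imaginary roots form $K$ simple conjugate pairs, and that their real parts have linearly independent gradients with respect to $c$. Then it is the vertex of a corner of order $K$. Indeed, by the implicit function theorem, $\gamma$ can be chosen so that these real parts are $-\xi_1,\dots,-\xi_K$.

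\begin{proposition}\label{pro:single}
Systems with $n$ states and one delay have a corner of order $n^2$.
\end{proposition}
\begin{proof}
Let $V$ be the companion matrix of $z^n+1$, which is orthogonal. For $l\in\Z$, put $\omega_l=(2l-1)\pi/n$, and let $v_l$ be a unit eigenvector of $V$ for $e^{\ii\omega_l}$, depending only on $l$ modulo $n$. No entry of $v_l$ is zero. With $S=-\diag(1,\dots,n)$ and a real matrix $B$, consider
\begin{equation*}
h_1=1,\qquad D_1=(1-\eps)V,\qquad A_0=S-\eps B,\qquad A_1=-D_1S.
\end{equation*}
In $\Re s\geq-1/2$, the roots are the zeros of
\begin{equation*}
\det\Big(I-Ve^{-s}+\eps\big[Ve^{-s}+B(sI-S)^{-1}\big]\Big).
\end{equation*}
The matrix in square brackets is bounded in this half-plane. So is $(I-Ve^{-s})^{-1}$ outside disks of a fixed small radius centered at the points $\ii\omega_l$. For bounded $B$ and small complex $\eps$, Rouch\'e's theorem therefore gives one simple root $s_l(\eps,B)$ in each disk, and no other roots in the half-plane. First-order perturbation and Cauchy's estimate yield, uniformly in $l$ and for real $\eps$,
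\begin{equation}\label{eq:expansion}
\Re s_l=-\eps\lambda_l(B)+O(\eps^2),\qquad\lambda_l(B)=1+\Re\big(v_l^*B(\ii\omega_lI-S)^{-1}v_l\big).
\end{equation}
Conjugation gives $\lambda_{1-l}=\lambda_l$. Furthermore,
\begin{equation*}
\Re\big(v_l^*B(\ii\omega I-S)^{-1}v_l\big)=\frac{q_l(\omega)}{q(\omega)},\qquad q(\omega)=\prod_{k=1}^n(\omega^2+k^2),
\end{equation*}
where $q_l$ is a real polynomial of degree less than $2n$, which is linear in $B$ and depends only on $l$ modulo $n$.

The affine map $B\mapsto(\lambda_1,\dots,\lambda_{n^2})$ is bijective. To see this, suppose that its linear part vanishes at $B$. The range $1-n^2\leq l\leq n^2$ contains $2n$ members of each residue class, so each $q_l$ has $2n$ zeros and is zero. The function $\sum_k(v_l^*B)_k(v_l)_k/(s+k)$ then has zero real part on the imaginary axis, and hence vanishes. Thus, $v_l^*B=0$ for all $l$, and $B=0$.

Let $B_0$ solve $\lambda_1=\dots=\lambda_{n^2}=0$. At $B_0$, the monic polynomial $q+q_l$ of degree $2n$ vanishes at $2n$ consecutive frequencies of its residue class. It is therefore positive at all the other frequencies of that class. Since $\lambda_l\to1$ as $l\to\infty$, we obtain $\inf_{l>n^2}\lambda_l(B_0)>0$.

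Apply the implicit function theorem at $(0,B_0)$ to the analytic functions $\eps^{-1}\Re s_l$, $l=1,\dots,n^2$. For small $\eps>0$, it gives a matrix $B$ near $B_0$ at which they vanish and have independent gradients. By \eqref{eq:expansion}, all roots other than these and their conjugates have negative real part. As $\|D_1\|=1-\eps$, this system is the required vertex.
\end{proof}

The other two constructions use families whose crossing frequencies do not depend on the parameters. This property is known for scalar equations with symmetric delay kernels \cite{miyazaki}.

\begin{lemma}\label{lem:phase}
Let $E$ be a real entire function such that the real zeros $\omega_l$ of $\Im E(\ii\omega)$ are simple. Let $\beta$ range over a finite-dimensional space of real even entire functions, and put
\begin{equation*}
\ell_l(\beta)=\big(E(\ii\omega_l)+\beta(\ii\omega_l)\big)\,\Re E'(\ii\omega_l)\in\R.
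\end{equation*}
The imaginary zeros of $E+\beta$ are the points $\ii\omega_l$ with $\ell_l(\beta)=0$. Such a zero is simple. Under small changes of $\beta$, its real part equals $-\ell_l(\beta)$ times a positive continuous function.
\end{lemma}
\begin{proof}
The first assertion holds because $\beta(\ii\omega)$ is real. For the same reason, $\Re(E+\beta)'(\ii\omega_l)=\Re E'(\ii\omega_l)$, which is the nonzero derivative of $\Im E(\ii\omega)$ at $\omega_l$. The zero is thus simple. Its continuation $s_l$ satisfies $s_l-\ii\omega_l=-(E+\beta)(\ii\omega_l)/Q$, where $Q$ is the divided difference of $E+\beta$ at $s_l$ and $\ii\omega_l$. The number $\Re(1/Q)$ is continuous in $\beta$ and has the sign of $\Re E'(\ii\omega_l)$.
\end{proof}

\begin{proposition}\label{pro:riesz}
Let $K\geq1$ and $q=2K-1$. Scalar retarded equations with the delays $h_j=(2j-1)\pi/q<2\pi$, $j=1,\dots,q$, have a corner of order $K$ whose vertex satisfies $\|A\|_\infty\leq q/2$.
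\end{proposition}
\begin{proof}
Consider $\dot x(t)=-\sum_jb_jx(t-h_j)$ with $b_j=b_{q+1-j}$. Then $e^{\pi s}p=E+\beta$, where
\begin{equation*}
E(s)=se^{\pi s},\qquad\beta(s)=\sum_{j=1}^qb_je^{(\pi-h_j)s},
\end{equation*}
and $\beta$ is even. The function $\Im E(\ii\omega)=\omega\cos\pi\omega$ has simple zeros at $0$ and at $\pm\omega_l$, where $\omega_l=l-\frac12$, $l\geq1$.

We take the weights of Riesz's interpolation formula \cite{riesz}, adapted to half-integer frequencies:
\begin{equation*}
b_j=(-1)^{j-1}\frac{2q}{\pi^2}\sum_{k\in j+q\Z}\frac1{(2k-1)^2}=\frac{(-1)^{j-1}}{2q\sin^2(h_j/2)}.
\end{equation*}
They are symmetric and satisfy $\sum|b_j|=q/2$. The Fourier series of the triangular wave gives
\begin{equation*}
-\ii\omega=\frac{2q}{\pi^2}\sum_{k\in\Z}\frac{(-1)^{k-1}}{(2k-1)^2}\,e^{-\ii\omega(2k-1)\pi/q},\qquad|\omega|\leq q/2.
\end{equation*}
For $\omega=\omega_l$, the product of $(-1)^{k-1}$ and the exponential has period $q$ in $k$. Grouping the terms shows that $p(\ii\omega_l)=0$, and hence $|\beta(\ii\omega_l)|=\omega_l$, for $l\leq K$. For $l>K$, we have $|\beta(\ii\omega_l)|\leq q/2<\omega_l$. Also, $\beta(0)=2(b_1+\dots+b_{K-1}+b_K/2)$ is positive, since the terms alternate and decrease in modulus.

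By Lemma~\ref{lem:phase}, the equation with weights $tb_j$ has no imaginary roots for $0<t<1$. It is stable for small $t$, because its root near the origin is $-t\beta(0)+O(t^2)$. It is therefore stable for all $0<t<1$. At $t=1$, there are no roots with positive real part, and the imaginary roots are the simple pairs $\pm\ii\omega_l$, $l\leq K$.

As the symmetric weights vary, $\beta(\ii\omega)$ ranges over the polynomials of degree less than $K$ in $\cos(2\pi\omega/q)$. This cosine takes distinct values at $\omega_1,\dots,\omega_K$. Hence, $\ell_1,\dots,\ell_K$ have independent gradients, and so do the real parts of the $K$ pairs.
\end{proof}

\begin{proposition}\label{pro:polytope}
For all integers $k,m\geq1$, retarded systems with $160k-1$ states and the delays $1,\dots,m$ have a corner of order at least $k^2m/2$ whose vertex satisfies $\|A\|_\infty<2000k$.
\end{proposition}
\begin{proof}
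Put $q=\lceil m/2\rceil$, $J=kq$, $M=80k$, and
\begin{equation*}
g(s)=\frac M{s+M},\qquad E(s)=g(s)^{-M}e^{72Js}.
\end{equation*}
Let $\mathcal B$ be the real span of the functions $s^{2u}\cosh(js)$ with integers $0\leq u<k$ and $0\leq j\leq J$. Its dimension is $K=k(J+1)\geq k^2m/2$.

The argument of $E(\ii\omega)$ increases with slope at least $72J$. Let $\omega_l$, $l\in\Z$, be the point where it equals $l\pi$. Lemma~\ref{lem:phase} applies, and $\ell_l(\beta)$ is a positive multiple of $1+\beta(\ii\omega_l)/E(\ii\omega_l)$. Define
\begin{equation*}
\mathcal P=\{\beta\in\mathcal B:\ \ell_l(\beta)\geq0\text{ for all }l\}.
\end{equation*}
For $\beta\in\mathcal P$ and $0\leq t<1$, the function $E+t\beta$ has no imaginary zeros. Since $\beta/E\to0$ at infinity in $\Re s\geq0$, it has no zeros in this half-plane. Thus, $E+\beta$ has none with $\Re s>0$.

\textit{Step 1: $\mathcal P$ is bounded.} Let $\beta\in\mathcal P$ be nonzero, let $G=g^M\beta$, and let $\omega_*$ be a point where $|G(\ii\omega)|$ attains its maximum $S$. The Phragm\'en--Lindel\"of principle gives $|G(s)|\leq Se^{J\Re s}$ for $\Re s\geq0$. Since $\beta$ is even,
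\begin{equation*}
|G(-s)|=\Big|\frac{M+s}{M-s}\Big|^M|G(s)|\leq e^{3\Re s}|G(s)|,\qquad0\leq\Re s\leq1.
\end{equation*}
Hence, $|G|\leq eS$ on $|\Re s|\leq1/(4J)$, and Cauchy's estimate gives $|G'(\ii\omega)|\leq4eJS$. It follows that $|G(\ii\omega)|\geq S/2$ for $|\omega-\omega_*|\leq\pi/(72J)$. On this interval, $\beta(\ii\omega)$ has constant sign, and there are points $\omega_l$ with $l$ of both parities. At one of them, $\beta/E=-|G|$. The inequality $\ell_l\geq0$ then gives
\begin{equation}\label{eq:bounded}
|g(\ii\omega)^M\beta(\ii\omega)|\leq S\leq2,\qquad\omega\in\R.
\end{equation}

\textit{Step 2: a corner in $\mathcal B$.} On a bounded subset of $\mathcal B$, all but finitely many constraints hold strictly. Thus, $\mathcal P$ is a polytope with $0$ in its interior. Choose faces $\mathcal P_0\subset\dots\subset\mathcal P_K=\mathcal P$ with $\dim\mathcal P_j=j$, and points $\beta_j$ in their relative interiors. Set
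\begin{equation*}
\beta_\xi=\beta_0+\sum_{j=1}^K\xi_1\cdots\xi_j\,(\beta_j-\beta_0).
\end{equation*}
If $\ell_l(\beta_0)=0$, let $j(l)$ be the first index with $\ell_l(\beta_j)>0$. Then
\begin{equation*}
\ell_l(\beta_\xi)=\xi_1\cdots\xi_{j(l)}\big(\ell_l(\beta_{j(l)})+O(\|\xi\|)\big).
\end{equation*}
Every $j=1,\dots,K$ occurs as some $j(l)$, since some constraint vanishes on $\mathcal P_{j-1}$ and not on $\mathcal P_j$. By Lemma~\ref{lem:phase}, the real parts of the rightmost zeros of $E+\beta_\xi$ are the products $-\xi_1\cdots\xi_j$, up to positive continuous factors. Both properties in Definition~\ref{def:corner} follow, once $E+\beta$ is realized by a system that depends analytically on $\beta$.

\textit{Step 3: coefficient bounds.} With $z=e^{-s}$, write
\begin{equation*}
\frac\beta E=g^M\sum_{u=0}^{L}\Big(\frac sM\Big)^uQ_u(z),\qquad L=2k-2.
\end{equation*}
The real polynomials $Q_u$ contain only powers between $71J$ and $73J$. Let $\beta\in\mathcal P$, and fix $z=e^{-\ii\theta}$ with $0\leq\theta<2\pi$. By \eqref{eq:bounded}, the polynomial $x\mapsto\sum_uQ_u(z)(\ii x)^u$ has modulus at most $2^M$ at the points $(\theta+2\pi j)/M\in[0,1]$, $j=0,\dots,L$. Lagrange interpolation gives
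\begin{equation*}
|Q_u(z)|\leq2^M\,\frac{4^L}{L!}\Big(\frac M{2\pi}\Big)^L\leq(2e)^M,\qquad|z|=1.
\end{equation*}
Next, split $Q_u=\sum_{v=0}^{73k-1}z^{vq}Q_{uv}$, where $z^{vq}Q_{uv}$ is obtained by multiplying the coefficient of $z^j$ in $Q_u$ by $\max\{0,1-|j/q-v-1|\}$. This operation is a convolution with a modulated Fej\'er kernel. Hence, $|Q_{uv}|\leq(2e)^M$ on the unit circle, and $\deg Q_{uv}\leq2q-1\leq m$. Substituting $(s/M)g=1-g$ and expanding, we arrive at
\begin{equation*}
\frac\beta E=\sum_{v=0}^{73k-1}\ \sum_{w=78k+1}^{M}g^wz^{vq}C_{vw}(z).
\end{equation*}
The real polynomials $C_{vw}$ have degree at most $m$ and are linear in $\beta$. For $\beta\in\mathcal P$,
\begin{equation}\label{eq:C}
\sum_{v,w}\max_{|z|=1}|C_{vw}(z)|\leq146k^2\,4^k(2e)^{80k}\leq10^{78k}.
\end{equation}

\textit{Step 4: realization.} Take the scalar states $x_0,\dots,x_{M-1}$ and $y_1,\dots,y_{M-1}$. Put $y_0=x_0$, $x_M=0$, and $C_{vw}=0$ for $v\geq73k$. In the Laplace domain, define the retarded system
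\begin{align*}
(s+M)y_j&=10M\,y_{j-1},\\
(s+M)x_v&=10Mz^qx_{v+1}-M\sum_w10^{1-w}C_{vw}(z)\,y_{w-v-1}.
\end{align*}
It has $160k-1$ states, its delays belong to $\{1,\dots,m\}$, and its coefficients are affine in $\beta$. Without $x_0$, the equations are triangular. Eliminating the other states gives $x_0=-(\beta/E)x_0$, so $p(s)=(s+M)^{2M-1}(1+\beta/E)$. Finally, by \eqref{eq:C}, the system associated with $\beta_0$ satisfies $\|A\|_\infty\leq M(1+10+10+1)<2000k$.
\end{proof}

\section{Illustrative examples}\label{sec:examples}
\textit{Example 1:} For $K=2$, the family in Proposition~\ref{pro:riesz} is
\begin{equation*}
\dot x(t)=-b_1\big[x(t-\tfrac\pi3)+x(t-\tfrac{5\pi}3)\big]-b_2\,x(t-\pi).
\end{equation*}
At $(b_1,b_2)=(\frac23,-\frac16)$, its rightmost roots are $\pm\ii/2$ and $\pm3\ii/2$. Near this point, it is stable if and only if $b_1+b_2<\frac12$ and $2b_1-b_2<\frac32$. By Theorem~\ref{th:lower}, a test for systems with $n$ states and these delays has dimension at least $2n$ if it is exact near $n$ uncoupled copies of this equation.

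\textit{Example 2:} The second example of \cite{portilla} is a proportional-integral control loop with $n=2$, $m=1$ and $h=0.2$. For the gains $(k_p,k_i)=(1,1)$ and $(1,-1)$, the number $(\|A_0\|+\|A_1\|)/(1-\|D_1\|)$ is less than $73$ and $89$, respectively. Table~\ref{tab} compares the dimension given by \eqref{eq:N} with the values reported in \cite{portilla}. The dimension $2N$ is valid for all systems in the corresponding ball $\Cl_1$, including those on the stability boundary. The comparison concerns dimensions only. Hankel matrices can be ill-conditioned, and we make no claim about running time or numerical precision.

\begin{table}[ht]
\centering
\caption{Sizes of the tests in Example 2}\label{tab}
\begin{tabular}{ccccc}
\hline
$(k_p,k_i)$&$r$&Dimension $2N$&Dimension in \cite{portilla}&Order in \cite{gomez}\\
\hline
$(1,1)$&$73$&$20$&$54$&$5\times10^{22}$\\
$(1,-1)$&$89$&$22$&$64$&$3\times10^{26}$\\
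\hline
\end{tabular}
\end{table}

\section{Conclusions}
For neutral-type systems with a contractive difference operator and worst-case delays, the smallest dimension of an exact LMI test with meromorphic data is of order $n\min\{mn,1+hr\}$. Its leading term is $nhr/(2\pi)$ for large $hr$ and at least $hr/\pi$ delays, and $n^2$ for one delay and sufficiently large $hr$. In particular, no choice of functional, approximation or decision variables gives such a test of dimension $O(n)$ uniformly in $hr$. An explicit test with two Hankel matrices attains the optimal order when $hr\leq mn$, and a refinement attains the constant $1/(2\pi)$. The tests of Proposition~\ref{pro:param} are only shown to exist, and the exact value between $n^2$ and $n^2+2n$ is not determined here.

\end{document}
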